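\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\q}{\mathrm{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\glo}{\underline{\gamma}}
\newcommand{\ghi}{\overline{\gamma}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Distributed Iterative Learning Control\\ without Uniform Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn a trajectory by repetition must cope with failing links and with disturbances that change between trials. Hock and Schoellig gave a scalar stability condition for distributed iterative learning control (ILC) of identical linear agents on a fixed graph. Later work admits nonlinear agents and switching graphs that are connected over windows of bounded length. We drop the windows. Our agents are heterogeneous and continuous, have relative degree one, and use arbitrary causal learning functions. For constant input gains, we give a necessary and sufficient condition for robust stability under any sequence of weighted directed graphs. We then show that a network with positive gains that passes the fixed-graph test tolerates all temporary link failures, however long, if and only if none of its one-way links lies on a directed cycle. On such networks, and below a sharp gain bound, robust stability holds exactly when the links of infinite total weight contain a spanning tree rooted at the leader. For small gains, this extends to agents that are not affine in the input, and we determine the exact worst-case amplification of disturbances at one time step. It equals $2N$ for $N$ agents with equal gains.
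\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}
Robots increasingly work in teams, and many of their tasks are repetitive. Iterative learning control (ILC) exploits repetition by correcting the feedforward input with the error of the last trial \cite{Arimoto,Bristow}. In a multi-agent system, the correction has to be computed from relative measurements, because most agents do not know the reference. The links that carry these measurements are rarely dependable, which raises the question of how much connectivity a team needs in order to learn.

Early distributed ILC schemes used derivative-type updates on fixed graphs \cite{Ahn,Yang12}. Hock and Schoellig \cite{HS} (see also \cite{HS19}) allowed any causal learning function. Their main theorem concerns identical linear agents, a fixed graph and repetitive disturbances. Its stability condition is
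\begin{equation}
\max_i|1-\lambda_i l_0p_1|<1, \label{eq:HS}
\end{equation}
where $\lambda_i$ are the eigenvalues of the graph Laplacian with the leader's row and column removed, and $l_0$ and $p_1$ are the leading coefficients of the learning function and the plant. Graphs that vary between trials were studied in \cite{Yang13}. The most general results that we know are those of Meng and Moore \cite{MM} on formations and of Meng and Zhang \cite{MZ} on reference tracking. They cover nonidentical, locally Lipschitz agents with switching directed graphs and non-repetitive disturbances. To our knowledge, these analyses of deterministic switching need \emph{uniform} connectivity: the graphs in every window of some fixed number of trials must jointly contain a spanning tree. Uniformity gives exponential contraction, which absorbs the errors passed from one time step to the next. If outages have no maximal length, this mechanism is lost.

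In this paper, we treat reference tracking without that assumption. We ask for \emph{robust} stability: bounded disturbances give bounded signals, and the asymptotic tracking error vanishes with the non-repetitive part of the disturbances. For heterogeneous, continuous agents of relative degree one, we prove the following.
\begin{itemize}
\item For constant input gains, robust stability under an arbitrary graph sequence is equivalent to a condition on products of $N\times N$ matrices (Theorem~\ref{thm:exact}). In the setting of \cite{HS}, this condition is \eqref{eq:HS}.
\item If these gains are positive and no one-way link lies on a directed cycle, an eigenvalue bound of the type \eqref{eq:HS} and a spanning tree of links with infinite total weight suffice. Neither the bound, nor the tree, nor the condition on cycles can be dropped (Theorem~\ref{thm:links}).
\item On the same networks and for small gains, the agents need not be affine in the input, and the worst-case amplification of disturbances at one time step can be computed exactly (Theorem~\ref{thm:sharp}).
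\end{itemize}

Several of our tools come from other areas. For undisturbed averaging, Moreau \cite{Moreau} showed that bidirectional links allow unbounded outages while directed links in general do not. Weighted sums of sorted values serve as Lyapunov functions in \cite{HT}, and related bounds on total motion appear in \cite{Chazelle}. The link sum that we estimate is a time-varying form of the local divergence of \cite{RSW}. Lemma~\ref{lem:length} is a variant of the finite-length theorem for relaxed projections in \cite{GT}, with simultaneous steps and arbitrarily small weights. Our boundedness statements are related to Meshulam's theorem \cite{Meshulam} and its extension to perturbed and averaged projections \cite{RC}. Divergent weight sums are a familiar hypothesis for such methods \cite{AC}.

Sections~II and III set up the graphs and the tracking problem. Section~IV derives the exact criterion, which Section~V applies to link failures and Section~VI complements with error bounds. Feedback is added in Section~VII. Section~VIII evaluates the results for a quadrotor design, and Section~IX concludes.

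%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PRELIMINARIES ON GRAPH THEORY}
The agents are the nodes $v_1,\dots,v_N$, and $v_0$ is a virtual leader, which receives no information. The weight $a_{ij}\ge0$ describes how strongly agent $v_i$ listens to $v_j$, $j\ne i$. We represent a graph by the matrix $H\in\R^{N\times N}$ with $H_{ii}=\sum_{j\ne i}a_{ij}$, where $j=0$ is included, and $H_{ij}=-a_{ij}$ for $i\neq j$. This is the matrix $\mathcal{L_G}+\mathcal B$ of \cite{HS}.

To describe failures, we build graphs from links. A \emph{one-way link} of weight $\alpha$ from a sender $v_j$, $j\geq 0$, to a receiver $v_i$ adds $\alpha$ to $a_{ij}$. A \emph{two-way link} between two agents adds $\alpha$ to both $a_{ij}$ and $a_{ji}$, so its two directions fail together. Both of its ends count as receivers. A \emph{network} is a finite set of links.

Let $\one_i\in\R^N$ be the $i$th unit vector, $\one_0=0$, and $\one_S=\sum_{i\in S}\one_i$. For a link $\ell$ from $v_j$ to $v_i$, put $g_\ell=\one_i-\one_j$. Put $r_\ell=\one_i$ if $\ell$ is one-way and $r_\ell=g_\ell$ if it is two-way. Link weights $\alpha_\ell\geq0$ then give
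\begin{equation}
H=\sum_\ell\alpha_\ell\, r_\ell g_\ell^\top. \label{eq:H}
\end{equation}
Every weighted directed graph has this form.

Directed paths may use two-way links in either direction. We call a network \emph{layered} if no one-way link lies on a directed cycle, that is, if no directed path leads from its receiver back to its sender. Examples are undirected networks with any set of leader links, and directed acyclic networks. In a layered network, we number the strongly connected components of agents as \emph{layers} $\mathcal V_1,\mathcal V_2,\dots$ so that each one-way link between agents has its sender in a higher layer than its receiver. Two-way links stay within a layer.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{PROBLEM FORMULATION}
Trials are indexed by $k\in\{0,1,\dots\}$ and time steps by $t\in\{0,\dots,T\}$.

\subsection{Agent Dynamics}
Agent $v_i$ has a state $x_{i,k}(t)\in\R^{n_i}$, a scalar input and a scalar output, with
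\begin{align}
x_{i,k}(t+1)&=f_{i,t}\big(x_{i,k}(t),u_{i,k}(t),w_k\big),\nonumber\\
y_{i,k}(t)&=h_{i,t}\big(x_{i,k}(t),w_k\big)+d_{i,k}(t). \label{eq:agent}
\end{align}
The functions $f_{i,t}$ and $h_{i,t}$ are continuous. The finite-dimensional vector $w_k$ collects the initial states, process disturbances and uncertain parameters of trial $k$. The vector $d_k$ collects the output disturbances. We call $\omega_k=(w_k,d_k)$ the \emph{data} of the trial.

Throughout, the agents have relative degree one in the following sense. For each $i$ and $t\ge1$, there is a compact interval $\mathcal P_i(t)$, not containing zero, that contains all difference quotients of the maps
\begin{equation*}
u\mapsto h_{i,t}\big(f_{i,t-1}(x,u,w),w\big).
\end{equation*}
The agents have \emph{constant input gains} if each $\mathcal P_i(t)$ is a single point $p_i(t)$. An example is $x(t+1)=f(x(t),t)+B(t)u(t)+w(t)$, $y=Cx$, with continuous $f$ and $CB(t)\neq0$. The agents of \cite{HS} have $p_i(t)=p_1$.

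\subsection{Reference Trajectory}
The leader carries the reference $y_{des}(t)$. Formation offsets can be absorbed into $h_{i,t}$. The graph may change with both $k$ and $t$. A \emph{schedule} is a choice of link weights $\alpha_{\ell,k}(t)\ge0$, and $H_k(t)$ is the corresponding matrix \eqref{eq:H}. A link is \emph{persistent} at time $t$ if $\sum_k\alpha_{\ell,k}(t)=\infty$. The schedule is \emph{persistently rooted} if, for each $t\geq1$, the persistent links contain a spanning tree with root $v_0$. A link that is either off or at a fixed positive weight is persistent exactly when it works in infinitely many trials.

\subsection{Error Signals}
Let $z_{i,k}(t)=y_{i,k}(t)-y_{des}(t)$ be the tracking error. Dropping the index $i$ denotes stacking over the agents. Each agent measures only the weighted sum $e_{i,k}(t)$ of the output differences to the nodes it listens to, so that
\begin{equation}
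e_k(t)=-H_k(t)z_k(t),\qquad t=1,\dots,T. \label{eq:e}
\end{equation}
The vectors $U_k$ and $Z_k$ stack $u_k(0),\dots,u_k(T-1)$ and $z_k(1),\dots,z_k(T)$, respectively. Norms without a subscript are Euclidean.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{DISTRIBUTED LEARNING}
We keep the update rule of \cite{HS}, but each agent may have its own learning function:
\begin{equation}
u_{i,k+1}(t)=u_{i,k}(t)+L_i(\q)\,e_{i,k}(t+1). \label{eq:update}
\end{equation}
Here $\q^{-1}$ is the unit delay, $L_i(\q)=l_{i,0}+l_{i,1}\q^{-1}+\dots$ with $l_{i,0}\ne0$, and errors before time $1$ are read as zero.

\begin{definition}
The ILC system is \emph{robustly asymptotically stable} (RAS) if the following holds for every initial input $U_0$.

(R1) If the data are bounded, then so are $U_k$ and $Z_k$.

(R2) For every $\bar\omega$, there is an input $\bar U$ with this property: for each $\varepsilon>0$, there is $\eta>0$ such that $\limsup_k\|\omega_k-\bar\omega\|\le\eta$ implies
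\begin{equation*}
\limsup_k\big(\|U_k-\bar U\|+\|Z_k\|\big)\le\varepsilon .
\end{equation*}
\end{definition}
In particular, convergent data give convergent inputs and perfect tracking in the limit. The stability notion of \cite{HS} asks only for convergent inputs under constant data.

Our analysis uses the accumulated error $s_k(t)=\sum_{j<k}e_j(t)$. Summing \eqref{eq:update} over the trials yields
\begin{equation}
u_{i,k}(t-1)=u_{i,0}(t-1)+\sum_{\tau=1}^t l_{i,t-\tau}\,s_{i,k}(\tau). \label{eq:us}
\end{equation}
We fix $U_0$ and insert \eqref{eq:us} into \eqref{eq:agent}. This gives
\begin{align}
z_k(t)&=F_t\big(s_k(t),\pi_k(t)\big), \label{eq:F}\\
\pi_k(t)&=\big(\omega_k,s_k(1),\dots,s_k(t-1)\big),\nonumber
\end{align}
with $F_t$ continuous. The $i$th component of $F_t$ depends on $s_k(t)$ only through $s_{i,k}(t)$, with difference quotients in $l_{i,0}\mathcal P_i(t)$. We call a diagonal matrix with entries in these intervals an \emph{admissible gain}. For constant input gains, the only one is $\Gamma(t)=\mathrm{diag}(l_{i,0}p_i(t))$.

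Each map $F_t(\cdot,\pi)$ is a bijection of $\R^N$. Given nominal data $\bar\omega$, we can therefore define $\bar s(1),\dots,\bar s(T)$ recursively by $F_t(\bar s(t),\bar\pi(t))=0$, where $\bar\pi(t)=(\bar\omega,\bar s(1),\dots,\bar s(t-1))$. The \emph{residual disturbance}
\begin{equation*}
\delta_k(t)=F_t\big(\bar s(t),\pi_k(t)\big)
\end{equation*}
is the error at time $t$ that is due to non-nominal data and to deviations at earlier times. Omitting the argument $t$, we have
\begin{equation}
z_k=\Gamma_k(s_k-\bar s)+\delta_k \label{eq:z}
\end{equation}
for some admissible gains $\Gamma_k$. Their inverses are bounded, so induction over $t$ shows that
\begin{equation}
\omega_k\to\bar\omega,\ Z_k\to0\ \Longrightarrow\ s_k(t)\to\bar s(t)\ \text{for all }t. \label{eq:obs}
\end{equation}
Define $\Phi(j,j)=I$ and, for $k>j$,
\begin{equation*}
\Phi(k,j)=(I-H_{k-1}\Gamma_{k-1})\cdots(I-H_j\Gamma_j).
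\end{equation*}
From $s_{k+1}=s_k-H_kz_k$ and \eqref{eq:z}, we obtain
\begin{equation}
s_k-\bar s=\Phi(k,j)(s_j-\bar s)-\sum_{m=j}^{k-1}\Phi(k,m+1)H_m\delta_m. \label{eq:sol}
\end{equation}
This suggests two conditions:
\begin{gather}
\lim_{k\to\infty}\Phi(k,j)=0\quad\text{for every }j, \tag{C1}\\
\kappa:=\sup_{k,i}\sum_{m=0}^{k-1}\big\|H_m^\top\Phi(k,m+1)^\top\one_i\big\|_1<\infty. \tag{C2}
\end{gather}
By the telescoping identity
\begin{equation}
\Phi(k,j)=I-\sum_{m=j}^{k-1}\Phi(k,m+1)H_m\Gamma_m, \label{eq:tel}
\end{equation}
(C2) implies that $\Phi(k,j)$ is bounded uniformly in $k\geq j$.

\begin{lemma}\label{lem:suff}
Suppose that, for every $t$, (C2) holds with a bound common to all sequences of admissible gains. Then (R1) holds. If (C1) also holds for all $t$ and all these sequences, then the system is RAS and
\begin{equation}
\limsup_k\|s_k-\bar s\|_\infty\le\kappa\limsup_k\|\delta_k\|_\infty . \label{eq:gain}
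\end{equation}
\end{lemma}
\begin{proof}
If $\pi_k(t)$ is bounded, then $\delta_k(t)$ is bounded by continuity, and $s_k(t)$ is bounded by \eqref{eq:sol} with $j=0$. Induction over $t$, together with \eqref{eq:us} and \eqref{eq:z}, gives (R1).

Under (C1), the first term in \eqref{eq:sol} vanishes as $k\to\infty$. The maximum norm of the sum is at most $\kappa\sup_{m\ge j}\|\delta_m\|_\infty$. Letting $j\to\infty$ gives \eqref{eq:gain}. Now $F_t(\bar s(t),\cdot)$ is continuous and vanishes at $\bar\pi(t)$. Hence the upper limits of $\|\delta_k(t)\|$, $\|s_k(t)-\bar s(t)\|$ and $\|z_k(t)\|$ tend to zero with that of $\|\pi_k(t)-\bar\pi(t)\|$. Induction over $t$ gives (R2), where $\bar U$ is obtained from $\bar s$ by \eqref{eq:us}.
\end{proof}

For constant input gains, the conditions are also necessary.

\begin{theorem}\label{thm:exact}
Let the agents have constant input gains, and let the network and the schedule be arbitrary. Fix any $\bar w$. The following are equivalent.

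(a) The ILC system \eqref{eq:agent}--\eqref{eq:update} is RAS.

(b) With $w_k\equiv\bar w$, we have $Z_k\to0$ for every $U_0$ and every output disturbance with $d_k\to0$.

(c) For every $t\geq1$, (C1) and (C2) hold with $\Gamma_k=\Gamma(t)$.
\end{theorem}
Condition (c) involves neither the nonlinearities nor the coefficients $l_{i,1},l_{i,2},\dots$. The freedom of design found in \cite{HS} thus persists under every graph sequence. The necessity proof adapts the classical Silverman--Toeplitz argument \cite{Hardy}.

\begin{proof}
Lemma~\ref{lem:suff} shows that (c) implies (a), and (a) clearly implies (b). Assume (b), let $\bar\omega=(\bar w,0)$, and fix $t$. For $d_k\equiv0$, \eqref{eq:obs} shows that the residual disturbance at time $t$ is a null sequence $\delta^\circ_k$. An output disturbance acting only at time $t$ does not affect earlier times in any trial, so it gives $\delta_k=\delta^\circ_k+d_k(t)$. Every null sequence $\delta=(\delta_k)$ is therefore produced by some $d_k\to0$. By (b) and \eqref{eq:z}, each of them gives $s_k\to\bar s$. As $s_0=0$, \eqref{eq:sol} shows
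\begin{equation*}
\Phi(k,0)\bar s+\mathcal T_k\delta\to0,\quad \mathcal T_k\delta:=\sum_{m<k}\Phi(k,m+1)H_m\delta_m .
\end{equation*}
The choice $\delta=0$ gives $\Phi(k,0)\bar s\to0$. By \eqref{eq:us}, we can move $\bar s(t)$ to any vector by changing $u_0(t-1)$. Hence $\Phi(k,0)\to0$, and $\mathcal T_k\delta\to0$ for all null sequences.

The null sequences form a Banach space under $\sup_k\|\delta_k\|_\infty$. With the maximum norm on $\R^N$, we have $\sup_k\|\mathcal T_k\|=\kappa$. The uniform boundedness principle gives (C2). Sequences with a single nonzero term show that $\Phi(k,m+1)H_m\to0$ for each $m$. Then (C1) follows from
$\Phi(k,j)=\Phi(k,0)+\sum_{m<j}\Phi(k,m+1)H_m\Gamma$, which is a consequence of \eqref{eq:tel}.
\end{proof}

\begin{remark}
For a fixed graph, (C1) says that the spectral radius $\rho(I-H\Gamma)$ is less than one, and (C2) then follows. For $\Gamma=l_0p_1I$, this is \eqref{eq:HS}. Uniform connectivity is another special case. Let the nonzero weights be bounded away from zero, let $\Gamma$ be positive with $\sup_{i,k}(\Gamma H_k)_{ii}<1$, and let every window of a fixed length contain a spanning tree with root $v_0$. Then the averaging recursion with matrices $I-\Gamma H_k=\Gamma(I-H_k\Gamma)\Gamma^{-1}$ is uniformly asymptotically stable \cite{Moreau}, hence exponentially stable, and (c) holds. Robust tracking of the kind obtained in \cite{MZ} therefore needs no Lipschitz condition.
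\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{LEARNING UNDER LINK FAILURES}
We now turn the criterion into conditions that can be read off the network.

\begin{theorem}\label{thm:links}
Let the agents have constant input gains with $l_{i,0}p_i(t)>0$.

(a) Let the network be layered. Then the eigenvalues of $\Gamma(t)H_k(t)$ are real and nonnegative. If
\begin{equation}
\sup_{k,t}\lambda_{\max}\big(\Gamma(t)H_k(t)\big)<2, \label{eq:two}
\end{equation}
then (R1) holds, and the system is RAS if and only if the schedule is persistently rooted.

(b) Suppose that, at some time $t$, the schedule uses the same graph $H$ in arbitrarily long runs of consecutive trials, and that $\Gamma(t)H$ has a real eigenvalue $\lambda\ge2$. Then the system is not RAS.

(c) Let the network not be layered, and give each link any positive nominal weight. Then there is a schedule, with each link either off or at its nominal weight, in which every link is persistent and the system is not RAS. In fact, for any $U_0$ and constant $w_k$, some arbitrarily small output disturbance with $d_k\to0$ makes $Z_k$ unbounded.
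\end{theorem}

Part (a) needs no bound on the length of outages and no lower bound on the weights. Boundedness holds even if the team is never connected. Part (c) holds however small the learning gains are.

The proof rests on the transposed recursion. Fix $t$, $k$ and $\xi\in\R^N$, and let $\xi_m=\Phi(k,m)^\top\xi$. By \eqref{eq:H},
\begin{equation}
\xi_m=\xi_{m+1}-\Gamma_m\sum_\ell\alpha_{\ell,m}\,g_\ell\, r_\ell^\top\xi_{m+1}. \label{eq:adj}
\end{equation}
Define $J_m(\xi)=\sum_\ell\alpha_{\ell,m}\|g_\ell\|_1|r_\ell^\top\xi|$. We will establish bounds of the form
\begin{equation}
\sum_{m=0}^{k-1}J_m(\xi_{m+1})\le K\|\xi\|_1\quad\text{for all }k\text{ and }\xi. \label{eq:flow}
\end{equation}
The next lemma does not assume constant input gains.

\begin{lemma}\label{lem:flow}
(i) If a sequence of admissible gains satisfies \eqref{eq:flow}, then $\kappa\le K$. If, in addition, the schedule is persistently rooted, then (C1) holds.

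(ii) If the network is layered and the system is RAS, then the schedule is persistently rooted.
\end{lemma}
\begin{proof}
(i) Since $\|H_m^\top\xi\|_1\le J_m(\xi)$, we have $\kappa\le K$, and $\Phi$ is bounded. Suppose that $\Phi(k,j)^\top\xi\not\to0$. A diagonal argument gives a subsequence of $k$ along which $\Phi(k,m)^\top\xi\to\zeta_m$ for every $m$, with $\zeta_j\ne0$. The limits satisfy \eqref{eq:adj} and $\sum_mJ_m(\zeta_{m+1})\le K\|\xi\|_1$. Their increments are thus summable, and $\zeta_m$ has a limit $\zeta_\infty$. The same bound forces $r_\ell^\top\zeta_\infty=0$ for every persistent link. So $\zeta_\infty$ vanishes at the receiver of each persistent one-way link and takes equal values at the ends of each persistent two-way link. Links from $v_0$ are one-way, so following the spanning tree gives $\zeta_\infty=0$. But then $\zeta_j=\Phi(m,j)^\top\zeta_m\to0$, a contradiction.

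(ii) Suppose that the persistent links at time $t$ contain no spanning tree with root $v_0$. Then their graph has a strongly connected component $S$ of agents that no persistent link enters. No one-way link has both ends in $S$, because the network is layered. Hence $\one_S^\top r_\ell=0$ for all persistent links, and $\sum_k\|H_k^\top\one_S\|<\infty$. By (R1) and $s_{k+1}=s_k-H_kz_k$, the sequence $\one_S^\top s_k(t)$ converges for all bounded data.

Take nominal data $\bar\omega$ and $\bar\omega'$ that differ only in $d_i(t)$ for one $i\in S$. The vectors $\bar s(t)$ and $\bar s'(t)$ then differ exactly in entry $i$. Whenever the data are eventually equal to $\bar\omega$ or to $\bar\omega'$, (R2) and \eqref{eq:obs} show that $s_k(t)$ tends to $\bar s(t)$ or to $\bar s'(t)$, respectively. Alternating between the two data vectors with sufficiently long runs therefore makes both $\bar s(t)$ and $\bar s'(t)$ limit points of $s_k(t)$. This contradicts the convergence of $\one_S^\top s_k(t)$.
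\end{proof}

\begin{lemma}\label{lem:length}
Let $c_1,\dots,c_n$ be nonzero vectors in a Euclidean space, and let $0<\varepsilon\le1$. There is a constant $C$ with the following property. If $\alpha_{\ell,m}\ge0$,
\begin{equation*}
M_m=\sum_\ell\alpha_{\ell,m}c_\ell c_\ell^\top\preceq(2-\varepsilon)I,
\end{equation*}
and $\psi_{m+1}=(I-M_m)\psi_m+b_m$, then
\begin{equation}
\sum_{m,\ell}\alpha_{\ell,m}|c_\ell^\top\psi_m|\le C\Big(\|\Pi\psi_0\|+\sum_m\|b_m\|\Big), \label{eq:length}
\end{equation}
where $\Pi$ is the orthogonal projection onto the span of the $c_\ell$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. By superposition, it suffices to treat $b_m=0$. The component of $\psi_0$ orthogonal to all $c_\ell$ plays no role, so we assume that the $c_\ell$ span the space. After rescaling, $\|c_\ell\|=1$, and thus $\alpha_{\ell,m}\le2$. It suffices to bound finite partial sums, so we may set $\alpha_{\ell,m}=1/n$ for all large $m$. We refer to sums of the terms on the left of \eqref{eq:length} as \emph{lengths}. They bound the distance traveled by $\psi_m$.

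Let $\tau_\ell$ be the first index with $\sum_{m\le\tau_\ell}\alpha_{\ell,m}\ge1$, and relabel so that $\tau_1\le\dots\le\tau_n$. Call the steps $0,\dots,\tau_n$ a \emph{round}, and define $\eta\geq0$ by
\begin{equation*}
\eta^2=\sum_{m\le\tau_n}\sum_\ell\alpha_{\ell,m}(c_\ell^\top\psi_m)^2 .
\end{equation*}
Since $1\le\sum_{m\le\tau_\ell}\alpha_{\ell,m}\le3$, we have
\begin{equation}
\min_{m\le\tau_\ell}|c_\ell^\top\psi_m|\le\eta,\qquad
\sum_{m\le\tau_\ell}\alpha_{\ell,m}|c_\ell^\top\psi_m|\le2\eta, \label{eq:cs}
\end{equation}
where the second bound uses the Cauchy--Schwarz inequality.

We claim, for $p=1,\dots,n$, that both the length of the steps $0,\dots,\tau_p$ and $|c_p^\top\psi_0|$ are $O(\eta)$, with constants depending only on the vectors and on $\varepsilon$. Assume this for all smaller indices. On the steps $0,\dots,\tau_p$, the terms with $\ell\ge p$ have length at most $2n\eta$ by \eqref{eq:cs}. We regard them as a perturbation $b_m$ of the recursion formed by $c_1,\dots,c_{p-1}$, whose matrices are still at most $(2-\varepsilon)I$. The projection of $\psi_0$ onto the span of these vectors is $O(\max_{\ell<p}|c_\ell^\top\psi_0|)=O(\eta)$. By the lemma for $p-1<n$ vectors, the terms with $\ell<p$ also have length $O(\eta)$. Hence $\|\psi_m-\psi_0\|=O(\eta)$ for $m\le\tau_p$, and the first bound in \eqref{eq:cs} gives $|c_p^\top\psi_0|=O(\eta)$. This proves the claim.

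So there is $C_1>1$ such that the length of the round and $\|\psi_0\|$ are both at most $C_1\eta$. Moreover, $I-(I-M_m)^2\succeq\varepsilon M_m$, which gives
\begin{equation*}
\|\psi_{\tau_n+1}\|^2\le\|\psi_0\|^2-\varepsilon\eta^2 .
\end{equation*}
The round therefore has length at most $C_1\varepsilon^{-1/2}\|\psi_0\|$, and it multiplies the norm by at most $(1-\varepsilon/C_1^2)^{1/2}$. Summing over successive rounds proves \eqref{eq:length}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:links}]
(a) Fix $t$. Let $\mathcal E_\mu$ be the set of links whose receivers lie in $\mathcal V_\mu$. For $\ell\in\mathcal E_\mu$, the vector $r_\ell$ is supported on $\mathcal V_\mu$ and agrees there with $g_\ell$. Let $c_\ell$ be the restriction of $\Gamma^{1/2}r_\ell$ to $\mathcal V_\mu$. The matrix $\Gamma^{1/2}H_m\Gamma^{1/2}$ is similar to $\Gamma H_m$. It is block triangular with diagonal blocks
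\begin{equation}
M^\mu_m=\sum_{\ell\in\mathcal E_\mu}\alpha_{\ell,m}c_\ell c_\ell^\top. \label{eq:blocks}
\end{equation}
The eigenvalues are thus real and nonnegative, and \eqref{eq:two} gives $M_m^\mu\preceq(2-\varepsilon)I$ for some $\varepsilon\in(0,1]$.

Read \eqref{eq:adj} in the order $m=k-1,\dots,0$, and let $\psi$ be the restriction of $\Gamma^{-1/2}\xi_m$ to $\mathcal V_\mu$. It obeys the recursion of Lemma~\ref{lem:length} with the matrices \eqref{eq:blocks}, and $c_\ell^\top\psi=r_\ell^\top\xi_m$. The perturbation comes from the one-way links with a sender in $\mathcal V_\mu$. Each of them belongs to some $\mathcal E_{\mu'}$ with $\mu'<\mu$ and contributes a vector of norm at most $\|\Gamma\|^{1/2}\alpha_{\ell,m}|r_\ell^\top\xi_{m+1}|$. By induction over $\mu$, Lemma~\ref{lem:length} bounds
$\sum_m\sum_{\ell\in\mathcal E_\mu}\alpha_{\ell,m}|r_\ell^\top\xi_{m+1}|$
by a multiple of $\|\xi\|_1$ that does not depend on $k$. This is \eqref{eq:flow}, and Lemmas~\ref{lem:suff} and \ref{lem:flow} give the assertions.

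(b) Let $H\Gamma\nu=\lambda\nu$ with $\nu_i\ne0$. On a run of $n$ trials ending with trial $k-1$,
\begin{equation*}
|\one_i^\top\Phi(k,m+1)H\,\Gamma\nu|=\lambda(\lambda-1)^{k-m-1}|\nu_i|\ge2|\nu_i| .
\end{equation*}
Hence $\kappa\|\Gamma\nu\|_\infty\ge2n|\nu_i|$ for every $n$. So (C2) fails, and Theorem~\ref{thm:exact} applies.

(c) Take a one-way link from $v_j$ to $v_i$ and a directed path from $v_i$ to $v_j$. Let $S$ be the set of agents on this cycle. Let $G_0,G_1,\dots$ run periodically through the matrices $\alpha_\ell r_\ell g_\ell^\top$ of its single links at their nominal weights. With $\Gamma=\Gamma(1)$, define
\begin{equation*}
\zeta_0=\one_i,\qquad\zeta_{n+1}=(I-\Gamma G_n^\top)\zeta_n .
\end{equation*}
Since $\one_S^\top g_\ell=0$ on the cycle, $\one_S^\top\Gamma^{-1}\zeta_n$ is a nonzero constant. Suppose that $\sum_n\|G_n^\top\zeta_n\|_1<\infty$. Then $\zeta_n$ converges, and the limit is orthogonal to all $r_\ell$ of the cycle. It vanishes at $v_i$ because of the one-way link, and then on all of $S$ by following the path. This contradicts the nonzero constant, so the series diverges.

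The schedule, used at every $t$, consists of stages $n=1,2,\dots$. Stage $n$ has one trial with all links on, followed by trials with the graphs $G_{n-1},\dots,G_0$. All links are persistent. At the end of stage $n$, the sum in (C2) is at least $\sum_{m<n}\|G_m^\top\zeta_m\|_1$. Thus $\kappa=\infty$ at $t=1$. By the uniform boundedness principle, $\mathcal T_k\delta$ is unbounded for some null sequence $\delta$, which we may scale at will. At $t=1$ and with constant $w_k$, the choice $d_k(1)=\delta_k$ changes $z_k(1)$ by $\delta_k-\Gamma\mathcal T_k\delta$ relative to $d_k\equiv0$. One of these two disturbances therefore makes $z_k(1)$ unbounded.
\end{proof}

The theorem identifies the networks for which the fixed-graph test, applied once, covers all temporary failures.

\begin{corollary}\label{cor:intact}
Let the agents be as in Theorem~\ref{thm:links}. Suppose that the intact network, with positive nominal weights and matrix $H$, satisfies $\rho(I-H\Gamma(t))<1$ for all $t$. Then the system is RAS under every on/off schedule in which all links are persistent if and only if the network is layered.
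\end{corollary}
\begin{proof}
Necessity is Theorem~\ref{thm:links}(c). Let the network be layered. Switching links off decreases the blocks \eqref{eq:blocks} in the semidefinite order, so \eqref{eq:two} holds. The intact system is RAS by Theorem~\ref{thm:exact}, so the network contains a spanning tree with root $v_0$ by Lemma~\ref{lem:flow}(ii). Theorem~\ref{thm:links}(a) now applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{UNCERTAIN GAINS AND WORST-CASE ERROR}
The input gain of a real vehicle depends on its state, its input and the trial. For smaller learning gains, we can allow this and also compute the best constant in the error bound.

\begin{theorem}\label{thm:sharp}
Let the network be layered, and let $l_{i,0}\mathcal P_i(t)\subseteq[\glo,\ghi]$ for all $i$ and $t$, where $\glo>0$. Suppose that all diagonal entries of all $H_k(t)$ are at most $1/(2\ghi)$. Then (R1) holds, and the system is RAS if and only if the schedule is persistently rooted. In that case, for every $t$,
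\begin{gather}
\limsup_k\|z_k(t)\|_\infty\le K_N\limsup_k\|\delta_k(t)\|_\infty, \label{eq:sharp}\\
K_N=(1+\theta)(1+\theta+\dots+\theta^{N-1}),\quad\theta=\ghi/\glo.\nonumber
\end{gather}
For every $N$, $\glo$ and $\ghi$, some system in this class attains equality in \eqref{eq:sharp} with both sides positive and finite.
\end{theorem}

For equal gains, $K_N=2N$. The extremal schedule below is periodic. Within this class, unbounded outages therefore do not increase the worst-case amplification.

\begin{proof}
Let $\beta_N=1$ and $\beta_n=2+\theta\beta_{n+1}$ for $n<N$. These numbers decrease with $n$, and $1+\theta\beta_1=K_N$. Define the norm
\begin{equation*}
V(\xi)=\max_\sigma\sum_i\beta_{\sigma(i)}|\xi_i|\le\beta_1\|\xi\|_1,
\end{equation*}
where $\sigma$ ranges over the numberings of the agents by $1,\dots,N$ that list $\mathcal V_1$ first, then $\mathcal V_2$, and so on. Any numbering that sorts $|\xi_i|$ decreasingly within each layer attains the maximum.

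Fix a trial and an admissible gain, and drop the index $m$. The matrix $W=I-\Gamma H^\top$ is entrywise nonnegative. We claim that
\begin{equation}
V(W\xi)+\glo\,J(\xi)\le V(\xi)\qquad\text{for }\xi\ge0. \label{eq:lyap}
\end{equation}
Write $\xi$ as a nonnegative combination of vectors $\one_S$, where each $S$ is a superlevel set of $\xi$ within one layer. A single numbering is maximizing for $\xi$ and for all these $\one_S$, so the right side of \eqref{eq:lyap} is additive over this decomposition. The left side is a norm of $\xi$. It therefore suffices to treat $\xi=\one_S$ with $\emptyset\ne S\subseteq\mathcal V_\mu$.

Every link with $r_\ell^\top\one_S\ne0$ joins some $i\in S$ to some $j\notin S$ and contributes $\alpha_\ell(\one_i-\one_j)$ to $H^\top\one_S$. Here $v_j$ is the leader, an agent in a higher layer, or a two-way neighbor in $\mathcal V_\mu$. Let $B$ be the total weight of these links with $j=0$, and let $A$ be that of the others. Then $J(\one_S)=2A+B$.

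By the bound on the diagonal of $H$, the entries of $W\one_S$ are at least $1/2$ on $S$ and at most $1/2$ on $\mathcal V_\mu\setminus S$. Hence some numbering that lists $S$ first within its layer is maximizing for both $W\one_S$ and $\one_S$. Let $n$ be the last position of $S$ in this numbering. All the agents $v_j$ above come after position $n$. For $n<N$, this yields
\begin{align*}
V(\one_S)-V(W\one_S)&\ge\glo\beta_n(A+B)-\ghi\beta_{n+1}A\\
&=\glo(2A+\beta_nB)\ge\glo\,J(\one_S).
\end{align*}
For $n=N$, we have $A=0$, and the difference is at least $\glo B$. This proves \eqref{eq:lyap}.

Summing \eqref{eq:lyap} along \eqref{eq:adj} gives \eqref{eq:flow} with $K=\beta_1/\glo$ for $\xi\ge0$. Splitting $\xi$ into its positive and negative parts extends this to all $\xi$. The constant is the same for all admissible gains. Lemmas~\ref{lem:suff} and \ref{lem:flow} give the stability statements. Equations \eqref{eq:z} and \eqref{eq:gain} give \eqref{eq:sharp}, because $1+\ghi K=K_N$.

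For sharpness, take $T=1$, $l_{i,0}=1$, $U_0=0$, $y_{des}=0$ and
\begin{equation*}
y_{i,k}(1)=\gamma_{i,k}u_{i,k}(0)+d_{i,k}(1),
\end{equation*}
where $\gamma_{i,k}$ is a component of $w_k$ clipped to $[\glo,\ghi]$. With zero nominal output disturbance, $\bar s=0$ and $\delta_k=d_k(1)$. The network is the path $v_0\to v_1\to\dots\to v_N$, and the schedule has period $N+1$. In phase $i\le N$, only the link into $v_i$ is on, with weight $1/(2\ghi)$. In this phase, agent $v_i$ has $(\gamma,d)=(\glo,-1)$ and all others have $(\ghi,1)$. In phase $N+1$, no link is on and all agents have $(\ghi,1)$.

Put $s_i^\circ=\beta_{N+1-i}/\glo$. Then $\glo s_1^\circ-1=0$, and $\glo s_i^\circ-1=\ghi s_{i-1}^\circ+1$ for $i\geq2$. So the measured error at $s^\circ$ is zero in every phase, and $s_k-s^\circ=-\Phi(k,0)s^\circ\to0$ by (C1). Along phase $N+1$, the tracking error of $v_N$ tends to $\ghi s_N^\circ+1=K_N$, while $\|\delta_k\|_\infty=1$.
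\end{proof}

\begin{remark}
The bound \eqref{eq:sharp} concerns one time step. In general, $\delta_k(t)$ contains deviations from earlier steps, so the amplification may compound along a trial. The learning function can prevent this. For known linear agents $y_i=P_i(\q)u_i+d_i$, the causal choice $L_i(\q)=\gamma\,(\q P_i(\q))^{-1}$ gives $\delta_k(t)=d_k(t)-\bar d(t)$, where $\bar d$ is the nominal disturbance. Under the hypotheses of \eqref{eq:sharp} with $\glo=\ghi=\gamma$, the asymptotic tracking error is then at most $2N$ times the non-repetitive disturbance, for every trial length $T$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{COMBINATION WITH FEEDBACK}
It is shown in \cite{HS} that linear feedback in parallel with the learning input leaves \eqref{eq:HS} unchanged. We allow the applied input to be $u_{i,k}(t)+u^{\mathrm{FB}}_{i,k}(t)$, where $u_{i,k}$ still follows \eqref{eq:update} and
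\begin{multline}
u^{\mathrm{FB}}_{i,k}(t)=C_{i,t}\big(w_k,\,x_k(0),\dots,x_k(t),\\ e_k(1),\dots,e_k(t)\big) \label{eq:fb}
\end{multline}
with continuous $C_{i,t}$. This covers nonlinear coupling through the inputs, as well as consensus feedback over the switching graph. If the feedback uses the initial error $e_k(0)$, we count that error as part of $w_k$.

\begin{theorem}
Theorems~\ref{thm:exact} and \ref{thm:links}, Corollary~\ref{cor:intact}, and the stability statements and the bound \eqref{eq:sharp} of Theorem~\ref{thm:sharp} remain valid under any feedback \eqref{eq:fb}, with $\delta_k(t)$ defined for the closed loop.
\end{theorem}
\begin{proof}
Append $e_k(1),\dots,e_k(t-1)$ to $\pi_k(t)$, and append zeros to $\bar\pi(t)$. The states and the feedback inputs up to time $t-1$ are continuous functions of the extended $\pi_k(t)$. They do not involve $s_k(t)$, $u_0(t-1)$ or $d_k(t)$. Hence \eqref{eq:F} holds with the same admissible gains. As before, $d_k(t)$ enters additively, and $u_0(t-1)$ shifts $\bar s(t)$ freely.

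For the new entries, we have $e_k(\tau)=s_{k+1}(\tau)-s_k(\tau)$. They are thus bounded whenever $s_k(\tau)$ is, and
\begin{equation*}
\limsup_k\|e_k(\tau)\|\le2\limsup_k\|s_k(\tau)-\bar s(\tau)\|.
\end{equation*}
So the inductions over $t$ in \eqref{eq:obs} and in Lemma~\ref{lem:suff} go through. The remaining arguments use only these facts and the matrices $\Phi$, which are unchanged.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{QUADROTOR EXAMPLE}
We evaluate the conditions for the design of \cite{HS}, with the delay in its model set to zero. This is a calculation, and we report no new experiment. Each axis is a double integrator sampled with $\Delta t=0.015$\,s, so $p_1=\Delta t^2/2$. The learning function has $l_0=k_d/(2\Delta t)$ with $k_d=17.3$. Hence $\gamma=l_0p_1=0.064875$ and $2/\gamma\approx30.8$.

Consider a layered network with unit weights and at most one link between any two nodes. The block of $H$ for a layer of $n$ agents is the sum of a Laplacian, whose eigenvalues are at most $n$, and a diagonal matrix with entries at most $N+1-n$. Thus $\lambda_{\max}(H)\le N+1$. By Theorem~\ref{thm:links}(a), the design is RAS for every such team of up to 29 vehicles under every persistently rooted on/off schedule. For 30 vehicles that are all linked to each other and to the leader, $\lambda_{\max}(H)=31$, and Theorem~\ref{thm:links}(b) shows that stability is lost. If each vehicle receives at most seven links, Theorem~\ref{thm:sharp} also allows the input gain to vary within $\pm10\%$, since $7\cdot1.1\gamma<1/2$.

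The network flown in \cite{HS} is $v_0\to v_1\to v_2$, which is layered. It stays layered if the link between the two vehicles is made two-way. If instead a separate link from $v_2$ to $v_1$ is added, the intact graph is the same, but the two directions can fail independently. Theorem~\ref{thm:links}(c) then gives a failure pattern under which a vanishing disturbance causes unbounded errors.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS}
We extended the fixed-graph condition for distributed ILC to an exact criterion for robust stability under arbitrary graph sequences. It applies to heterogeneous continuous agents of relative degree one with constant input gains, with any causal learning function and any continuous parallel feedback. For positive gains, the layered networks are precisely those on which the fixed-graph test covers every pattern of temporary link failures. On these networks and for small gains, we also treated uncertain input gains and found the exact worst-case amplification at one time step.

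The results are asymptotic, since no rate can be guaranteed when outages may be arbitrarily long. On networks that are not layered, Theorem~\ref{thm:exact} still characterizes the stable schedules, but we do not have a purely graph-theoretic description of them.

\end{document}
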